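# Distance-dependent Sensitivity Bounds for Networks with Random Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

Parameters far from the evidence in a probabilistic network are commonly expected to have little effect. For individual networks this is false. We prove that it holds on every acyclic digraph if the tables are drawn independently at random, either with entries bounded away from zero or with independent rows from fixed Dirichlet distributions. Distance is counted in *neutral* arcs, along which the mean table shows no dependence. Consider a profile of $k$ observations that is fixed before the tables are drawn, and whose table entries are bounded away from zero. All tables beyond distance $O(\log(k/\varepsilon))$ can then be replaced at once, independently of the remaining tables, and with probability $1-\varepsilon$ the probability of the evidence changes by a factor of at most $\exp(\varepsilon)$. The rate of decay does not depend on the size or the degrees of the digraph, or on how unlikely the evidence is. For parameters that are also far from the output variable, we obtain bounds on sensitivity values, vertices and admissible deviations that require no propagation. We further show that a logarithmic distance is necessary, that an arbitrarily small departure from neutrality can destroy the decay if degrees are unbounded, and that a profile chosen after the tables can carry an effect over a distance of order $k/\log k$.

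## 1 INTRODUCTION

A sensitivity analysis is meant to tell which parameters of a probabilistic network deserve careful assessment. A few propagations give the effects of all parameters on one output under one evidence profile [4, 13]. The work has to be repeated for each further output and profile, however, and it cannot start until all tables have been filled in. Bounds that rule out parameters beforehand are therefore valuable.

The general bounds use only the original values of the parameter and of the output [8, 19]. Renooij and Van der Gaag [20] tightened them by means of the vertical asymptote $x=s$ of the sensitivity function, which is determined by the probability of the evidence. They also suggested that $s$ can be guessed from the digraph: a parameter far from the observed variables should hardly affect this probability, and for fairly likely evidence its asymptote should be remote. If this is so, parameters can be screened without any propagation at all.

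Attenuation with distance is well understood on chains [11], has been bounded along junction trees in terms of total variation [14], and is used as a heuristic in approximate inference [23]. For general digraphs, Evans and Schulman [10] bounded the information that reaches a set of variables by a sum over all directed paths, and Polyanskiy and Wu [18] improved the sum to a percolation probability. With $k$ observations at distance $d$, with $n$ parents per variable and with contraction coefficient $\eta$ per table, the path sum can be as large as $k(n\eta)^d$. It gives no decay once $n\eta\ge1$, and majority circuits show that an effect can indeed travel arbitrarily far [15, 22]. Loss of memory without such a threshold is known for noisy reversible circuits [1] and has been studied for random noisy quantum circuits [16, 24]. These results are additive, or are averaged over profiles. Sensitivity under a given profile $e$ is a matter of *relative* changes in $\Pr(e)$, which is typically exponentially small in $k$. Dividing an additive bound by $\Pr(e)$ costs a distance linear in $k$.

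In this paper, we prove a relative bound for every fixed profile and every digraph, for networks whose tables are drawn at random. This is the natural setting before quantification, when only a prior over the tables is available. We show that a measure of the total effect on $\ln\Pr(e)$ of a set $S$ of unobserved variables is, in expectation, at most
$$\frac{1+\kappa}{1-\kappa}\sum_{o\text{ observed}}\kappa^{\,d(S,o)}\ln R_o .$$
Here $d(S,o)$ is the smallest number of neutral arcs on a directed path from $S$ to $o$, and $R_o$ is the ratio of the largest to the smallest table entry for the observed value of $o$. The constant $\kappa<1$ depends on the kind of prior only; for binary variables with uniformly random tables it can be taken to be $5/6$. Each observation thus contributes one shortest path, however many paths there are, and $\Pr(e)$ does not enter the bound. The proof rests on a quantity that contracts by the factor $\kappa$ across each layer of the digraph, regardless of the layer's width and wiring.

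Section 2 introduces the random tables, and Section 3 establishes the bound. Section 4 applies it to sensitivity functions. Section 5 examines its limits, and Section 6 concludes.

## 2 SENSITIVITY FUNCTIONS AND RANDOM TABLES

We consider a finite acyclic digraph of variables, each with finitely many and at least two values. A variable $B$ has a table $\theta_B(b\mid\pi)$, with one row for each configuration $\pi$ of its parents. A profile $e$ assigns a value $e_o$ to each variable $o$ in a set $O$ of $k$ *observed* variables. The other variables are *hidden*.

Let $x=\theta_B(b\mid\pi)$ be a parameter with original value $x_0\in(0,1)$, and let the rest of its row be co-varied proportionally. Then $\Pr(e)=c_3x+c_4$, and an output $\Pr(a\mid e)$ with original value $p_0$ has the *sensitivity function* [9]
$$f(x)=\frac{c_1x+c_2}{c_3x+c_4}.$$
Its vertical asymptote lies at $s=-c_4/c_3$, where $s=\infty$ if $c_3=0$. The *sensitivity value* is $|f'(x_0)|$, and the *vertex* is the point at which $|f'|=1$. The *admissible deviation* is the extent to which $x$ can be varied without changing the most likely value of the output variable [21].

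From now on, the tables of the variables are drawn independently of one another, and $\mathbb E$ denotes expectation over this draw. The table of each hidden variable is of one of three kinds.

- **Fixed.** The table is any non-random table, possibly a deterministic one.
- **Bounded.** Each entry is either almost surely zero or almost surely at least $\delta$, for a constant $0<\delta\le\frac12$. The entries may depend on each other in any way.
- **Row-wise independent.** The rows are independent. Each has a distribution from a fixed finite list, and every entry satisfies $\mathbb E\ln(1/\theta)<\infty$. Dirichlet distributions qualify.

The tables of the observed variables may have any distribution, provided that $\theta_o(e_o\mid\pi)>0$ almost surely for all $\pi$. We write
$$R_o=\frac{\max_\pi\theta_o(e_o\mid\pi)}{\min_\pi\theta_o(e_o\mid\pi)} .$$
Unless stated otherwise, the profile $e$ is fixed before the tables are drawn.

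An arc $C\to B$ into a hidden variable is *neutral* if the mean table $\bar\theta_B=\mathbb E\theta_B$ does not depend on the value of $C$. Arcs into observed variables are never counted as neutral. For a set $S$ of hidden variables, $d(S,V)$ is the smallest number of neutral arcs on a directed path from $S$ to $V$ whose interior variables are hidden. It is $0$ for $V\in S$, and $\infty$ if there is no such path.

**Example 2.1** If the rows of a table are identically distributed, then all arcs into its hidden variable are neutral. This covers the usual uniform prior. The same holds if we take any table for a binary variable, with entries in $[\delta,1-\delta]$, and *negate* it, that is, interchange its two columns, with probability $\frac12$. A neutral arc need not be weak: in the drawn network, the variable can depend strongly on that parent. □

## 3 BOUNDING THE EFFECT OF DISTANT TABLES

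For a positive function $g$ on a finite probability space, we write $\langle g\rangle$ for its average and $\|g\|_p=\langle g^p\rangle^{1/p}$. We measure the variation of $g$ by its *spread*
$$N(g)=\ln\|g\|_2-\langle\ln g\rangle\ \ge 0 .$$
Writing $\operatorname{osc}(g)=\ln(\max g/\min g)$, we have
$$N(g)\le\operatorname{osc}(g),\qquad N(mg)\le N(g)+\operatorname{osc}(m)\tag{1}$$
for every positive function $m$. We will view $\Pr(e)$ as a function of the tables in a growing set of variables, and compare the spreads for successive sets.

### 3.1 TABLES AS DICE

A *die* is a random probability vector $\Theta$ on a finite set of outcomes, whose mean $\nu$ is positive. For a function $h$ of the outcome, we let $Th=\sum_u\Theta(u)h(u)$. Averages and norms of $h$ are taken under $\nu$. Each die comes with a constant $M\ge2$. We represent random tables by dice whose outcomes are response functions [3].

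In a row-wise independent table, each row is a die, with $M=1/\min_u\nu(u)$.

A bounded table $\theta$ gives a single die, with $M=1/\delta$. Its outcomes are functions $u$ from parent configurations to values. Observe that $\theta'=(\theta-\delta\bar\theta)/(1-\delta)$ is again a table with mean $\bar\theta$. We put
$$\Theta'(u)=\prod_\pi\theta'(u(\pi)\mid\pi),\qquad \nu=\mathbb E\Theta',\qquad \Theta=\delta\nu+(1-\delta)\Theta',$$
and discard the outcomes with $\nu(u)=0$.

In both cases, a joint outcome $u$ of a variable's dice selects one value for each parent configuration, and so defines a deterministic table $\tau_u$. Averaging $\tau_u$ under the drawn dice gives the drawn table. Averaging it under their means gives the mean table.

We call a positive function of the outcomes of several dice *tame* if, for each die, it is pointwise at most $M$ times its average over that die. The probability $\Pr(e)$, computed with tables $\tau_u$, is tame. For a row this is true of every positive function. For a bounded table it follows from $\tau_u\le\bar\theta/\delta$, because $\Pr(e)$ is linear, with non-negative coefficients, in the entries of each table.

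The next two lemmas are forms of hypercontractivity [2, 6] and of reverse hypercontractivity [7, 17]. We give proofs, since the restriction to tame functions is what keeps the exponents independent of the size of a table.

**Lemma 3.1** *There are exponents $0<q<1<p<2$, depending only on $\delta$ and on the list of row distributions, such that each die satisfies*
$$\big(\mathbb E(Th)^2\big)^{1/2}\le\|h\|_p\tag{2}$$
*for all tame $h$, and*
$$\mathbb E\ln Th\ge\ln\|h\|_q\tag{3}$$
*for all positive $h$. For bounded tables we can take $p=2-\delta/(1+\ln(1/\delta))$ and $q=\delta$. For uniformly distributed binary rows we can take $p=\frac43$ and $q=\frac12$.*

**Proof.** Both inequalities remain true if $p$ is increased or $q$ is decreased, so we may treat each kind of die separately. Normalise $\langle h\rangle=1$, and let $\phi=h-1$ and $\sigma^2=\langle\phi^2\rangle$.

*Inequality (2).* Let $\lambda=\min_u\Theta(u)/\nu(u)$. The vector $\Theta-\lambda\nu$ is non-negative and has mass at most one, so
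$$(T\phi)^2=\Big(\sum_u(\Theta-\lambda\nu)(u)\,\phi(u)\Big)^2\le\sum_u(\Theta-\lambda\nu)(u)\,\phi(u)^2 .$$
Hence $\mathbb E(T\phi)^2\le\gamma\sigma^2$, with $\gamma=1-\mathbb E\lambda<1$ for a row and $\gamma=1-\delta$ for a bounded table.

Let $z=(1-\gamma)/(1+\ln M)$ and $p=2-z$. Then $(p-1)M^{p-2}\ge(1-z)(1-z\ln M)\ge\gamma$. Since $h\le M$, Taylor's theorem gives $h^p\ge1+p\phi+\frac p2\gamma\phi^2$. Therefore
$$\langle h^p\rangle\ge1+\tfrac p2\gamma\sigma^2\ge(1+\gamma\sigma^2)^{p/2}\ge\big(\mathbb E(Th)^2\big)^{p/2}.$$

*Inequality (3) for a bounded table.* Let $G_q(h)=(\langle h^q\rangle-1)/q$, which is at least $\ln\|h\|_q$. Put $\rho=1-\delta$ and $q=\delta$. Jensen's inequality under $\Theta'$ gives $\mathbb E\ln Th\ge\langle\ln(\delta+\rho h)\rangle$. It thus suffices to show that, for $y>0$,
$$\ln(\delta+\rho y)-\rho(y-1)\ \ge\ \frac{y^\delta-1}{\delta}-(y-1).$$
Both sides and their first derivatives vanish at $y=1$. The second derivatives are in the required order if $\rho y^{2-\delta}\le(\delta+\rho y)^2$. This follows from $y^{2-\delta}\le\rho y^2+\delta y$.

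*Inequality (3) for a row.* Consider the compact set $K$ of all $h\ge0$ with $\langle h\rangle=1$. On $K$ we have $\lambda\le Th\le M$, and $\mathbb E\ln(1/\lambda)<\infty$. So $F(h)=\mathbb E\ln Th$ is finite and continuous on $K$. The functions $G_q$ are continuous as well, and they decrease to $\langle\ln h\rangle$ as $q\downarrow0$.

If $\max|\phi|<\zeta\le\frac12$, then Taylor expansion gives, uniformly in $q$,
$$F(h)\ge-\tfrac\gamma2\sigma^2-O(\zeta\sigma^2),\qquad G_q(h)\le-\tfrac{1-q}2\sigma^2+O(\zeta\sigma^2).$$
For small $\zeta$, we thus have $F\ge G_q$ on this neighbourhood for all $q\le(1-\gamma)/2$. Outside the neighbourhood, $F(h)>\langle\ln h\rangle$. This is clear if $h$ has a zero, and otherwise it follows from the strict form of Jensen's inequality, as $\Theta$ has full support. The open sets $\{F>G_q\}$ increase as $q\downarrow0$ and cover the compact remainder of $K$, so one of them contains it.

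*A uniform binary row.* Here $h=1\pm b$, and $Th=1+bt$ with $t$ uniform on $[-1,1]$. Bonami's two-point inequality [6] states that $1+(p-1)b^2\le\|h\|_p^2$ for $1\le p\le2$. As $\mathbb E(Th)^2=1+b^2/3$, it gives (2) with $p=\frac43$. Furthermore,
$$\mathbb E\ln Th=-\sum_{j\ge1}\frac1{2j+1}\cdot\frac{b^{2j}}{2j},\qquad \ln\|h\|_{1/2}=\ln\frac{1+\sqrt{1-b^2}}2=-\sum_{j\ge1}\binom{2j}j4^{-j}\,\frac{b^{2j}}{2j}.$$
Since $\binom{2j}j\ge4^j/(2j+1)$, we obtain (3) with $q=\frac12$. □

For several independent dice, we let $T$ average over all of them, and we take norms under the product of their means.

**Lemma 3.2** *Inequalities (2) and (3) hold, with the same exponents, for tame functions of any number of independent dice.*

**Proof.** We use induction. Write $T=T'T_1$, where $T_1$ belongs to the first die, and let $H_p(u_1)=\|h(u_1,\cdot)\|_p$. Given the first die, $T_1h$ is a tame function of the other outcomes. The induction hypothesis and the convexity of the $p$-norm give
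$$\mathbb E\big[(Th)^2\mid\Theta_1\big]^{1/2}\le\|T_1h\|_p\le T_1H_p .$$
The function $H_p$ is tame, because
$$H_p(u_1)\le M\Big\|\sum_v\nu_1(v)h(v,\cdot)\Big\|_p\le M\langle H_p\rangle .$$
Applying (2) to $H_p$ proves the first claim. For $0<q<1$, the functional $\|\cdot\|_q$ is concave on positive functions. Hence
$$\mathbb E[\ln Th\mid\Theta_1]\ge\ln\|T_1h\|_q\ge\ln T_1H_q ,$$
and applying (3) to $H_q$ proves the second claim. □

### 3.2 CROSSING ONE LAYER

We now define
$$\alpha=2-\frac2p,\qquad C=\frac{2(1-q)}q,\qquad \kappa=\frac{\alpha+C}{1+C}=1-\frac{q(2-p)}{p(2-q)}<1 .$$
For positive $h$ with $\langle h\rangle=1$, Hölder's inequality gives
$$\|h\|_p\le\|h\|_2^{\alpha},\qquad \|h\|_q\ge\|h\|_2^{-C}.\tag{4}$$

The next lemma is the core of the argument. Its variable $y$ will describe everything that lies behind a layer, and $u$ will hold the outcomes of the layer's dice.

**Lemma 3.3** *Let $y$ range over a finite probability space, and let $u$ be the joint outcome of some independent dice. Let $g(y,u)$ be positive, and tame in $u$ for each $y$. Let $m(y)$ be the average of $g(y,\cdot)$. Then*
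$$\mathbb E\,N(Tg)\le\kappa\,N(g)+(1+\kappa)\operatorname{osc}(m),$$
*where $N(Tg)$ is taken over $y$, and $N(g)$ over the independent pair $(y,u)$.*

**Proof.** Let $h=g/m$, so that each section $h_y=h(y,\cdot)$ is tame and has average one. We split the spread of $h$ as $N(h)=P+Q$, with $P=\ln\|h\|_2$ and $Q=-\langle\ln h\rangle$. We write $\langle\cdot\rangle_y$ for averages over $y$.

By Jensen's inequality, Lemma 3.2 and (4), and then by Jensen's inequality again with $\alpha<1$,
$$\mathbb E\ln\|Th\|_2\le\tfrac12\ln\big\langle\mathbb E(Th_y)^2\big\rangle_y\le\tfrac12\ln\big\langle\|h_y\|_2^{2\alpha}\big\rangle_y\le\alpha P .\tag{5}$$

For the other part of the spread, $Q'=-\mathbb E\langle\ln Th_y\rangle_y$, we have two bounds. The concavity of the logarithm gives $Q'\le Q$. Lemma 3.2 and (4) give
$$Q'\le-\big\langle\ln\|h_y\|_q\big\rangle_y\le C\big\langle\ln\|h_y\|_2\big\rangle_y\le CP .$$
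We combine these two bounds with weights $\kappa$ and $1-\kappa$. Since $\alpha+(1-\kappa)C=\kappa$, we find
$$\mathbb E\,N(Th)\le\alpha P+\kappa Q+(1-\kappa)CP=\kappa\,N(h).$$
Finally, (1) gives $N(Tg)\le N(Th)+\operatorname{osc}(m)$ and $N(h)\le N(g)+\operatorname{osc}(m)$. □

### 3.3 ESTABLISHING THE BOUND

For a set $S$ of hidden variables, let $d=\min_{o\in O}d(S,o)$ and
$$\Lambda(S,e)=\mathbb E\,\min\Big\{\kappa^{d}\sum_{o\in O}\ln R_o,\ \ \frac{1+\kappa}{1-\kappa}\sum_{o\in O}\kappa^{d(S,o)}\ln R_o\Big\}.$$

**Theorem 3.4** *Let the tables outside $S$ be drawn as in Section 2, and let $e$ be a fixed profile. Let $\xi$ range over a fixed finite probability space, each point of which specifies arbitrary tables for the variables in $S$. Let $g(\xi)$ be the value of $\Pr(e)$ under these tables. Then*
$$\mathbb E\,N(g)\le\Lambda(S,e).$$
*The constant $\kappa<1$ depends only on $\delta$ and on the list of row distributions. If all hidden tables are fixed or bounded, we can take $\kappa=1-\delta^2/(4+4\ln(1/\delta))$. If they are all fixed, or binary with independent uniform rows, we can take $\kappa=\frac56$.*

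**Proof.** We condition on the tables of the observed variables. Let $W_j$ and $O_j$ be the sets of hidden and of observed variables $V$ with $d(S,V)\le j$. Let $X_0=S$ and $X_j=W_j$ for $j\ge1$, and let $L_j=X_{j+1}\setminus X_j$.

Let $\xi_j$ consist of $\xi$ together with independent outcomes of all dice of $X_j\setminus S$, each distributed according to the mean of its die. We define $g_j(\xi_j)$ as the value of $\Pr(e)$ when

- the variables in $S$ have the tables specified by $\xi$;
- the random tables of $X_j\setminus S$ are replaced by the deterministic tables $\tau_u$ specified by $\xi_j$;
- all other variables keep their drawn tables.

Thus $g_0=g$. Write $\xi_{j+1}=(y,u)$, where $y=\xi_j$ and $u$ holds the outcomes for $L_j$. Since $\Pr(e)$ is linear in each table, $g_j=Tg_{j+1}$, where $T$ uses the dice of $L_j$. These dice are independent of the function $g_{j+1}$, which involves only the drawn tables outside $X_{j+1}$. Conditionally on those tables, Lemma 3.3 applies. Its function $m(y)$ is the value of $\Pr(e)$ when the variables in $L_j$ have their mean tables. We claim that
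$$\operatorname{osc}(m)\le\omega_j:=\sum_{o\in O_j}\ln R_o .\tag{6}$$

To see this, consider a variable $V\notin W_j$ that has a parent in $W_j$. If $V$ is observed, then $V\in O_j$. If $V$ is hidden, then $d(S,V)=j+1$, so that $V\in L_j$. In that case every arc from $W_j$ to $V$ is neutral, since otherwise $V$ would belong to $W_j$. The mean table of $V$ therefore does not involve the variables in $W_j$.

Now write $m(y)$ as a sum, over the values of the hidden variables, of a product of table entries. Delete the factors that belong to $O_j$, and call the result $c$. In $c$, the variables of $W_j$ occur only in the tables of $W_j$. Summing them out, children before parents, gives one. As $X_j\subseteq W_j$, the number $c$ does not depend on $y$. Restoring the deleted factors gives
$$c\prod_{o\in O_j}\min_\pi\theta_o(e_o\mid\pi)\ \le\ m(y)\ \le\ c\prod_{o\in O_j}\max_\pi\theta_o(e_o\mid\pi),$$
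which proves (6).

With $N_j=\mathbb E\,N(g_j)$, we conclude that
$$N_j\le\kappa N_{j+1}+(1+\kappa)\,\omega_j .$$
Every value of $g_j$ is an average of products $\prod_o\theta_o(e_o\mid\pi_o)$, so (1) gives $N_j\le\sum_o\ln R_o$ for all $j$. Since $\omega_j=0$ for $j<d$, we obtain $N_0\le\kappa^d\sum_o\ln R_o$. Iterating indefinitely instead, we obtain
$$N_0\le(1+\kappa)\sum_{j\ge0}\kappa^j\omega_j=\frac{1+\kappa}{1-\kappa}\sum_{o\in O}\kappa^{d(S,o)}\ln R_o .$$
Averaging over the observed tables proves the bound. The stated constants follow from Lemma 3.1, because $\kappa\le1-q(2-p)/4$ and $\Lambda$ is increasing in $\kappa$. □

**Example 3.5** We consider any digraph of binary variables, with all rows drawn independently and uniformly. If $o$ has $n_o$ parents, then $\ln R_o$ is at most the maximum of $2^{n_o}$ independent standard exponential variables. Hence $\mathbb E\ln R_o\le1+n_o\ln2$. With twenty observed variables that have at most three parents each, we find $\Lambda\le62\cdot(5/6)^d$. This holds for every profile, whatever the number and the degrees of the hidden variables. □

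## 4 APPLYING THE BOUND

Throughout this section, $S$ is a set of hidden variables and $\Lambda=\Lambda(S,e)$. When we study an output variable $A\notin S\cup O$, we assume that its table is positive, and we regard each $(a,e)$ as a profile for $O\cup\{A\}$. We then write
$$\Lambda^*=\sum_a\Lambda\big(S,(a,e)\big).$$
Suppose that the entries for the observed variables and for $A$ are at least $\delta$, and that $S$ is at distance at least $d$ from all of these variables. Then $\Lambda^*\le\kappa^d(k+1)\,\delta^{-1}\ln(1/\delta)$. For a fixed kind of prior, any polynomially small value is thus reached at a logarithmic distance.

### 4.1 REPLACING TABLES AND LOCATING ASYMPTOTES

**Corollary 4.1** *Let $\Pr'$ result from replacing the tables of $S$, where the original and the new tables of $S$ are jointly independent of all other tables. Then*
$$\mathbb E\ln\cosh\Big(\ln\frac{\Pr'(e)}{\Pr(e)}\Big)\le2\Lambda .$$
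*For $0<\varepsilon\le1$, the probability that $\Pr(e)$ changes by more than a factor $\exp(\varepsilon)$ is at most $5\Lambda/\varepsilon^2$. The probability that some $\Pr(a\mid e)$ changes by more than a factor $\exp(2\varepsilon)$ is at most $5\Lambda^*/\varepsilon^2$.*

**Proof.** Condition on both sets of tables for $S$, and let $\xi$ choose between them with equal probabilities. A function with two equally likely values $Z$ and $Z'$ has spread $\frac12\ln\cosh\ln(Z'/Z)$, so Theorem 3.4 gives the first claim. The second follows from Markov's inequality and $\ln\cosh\varepsilon\ge0.4\,\varepsilon^2$. For the third, apply the second to each $(a,e)$ and use $\Pr(e)=\sum_a\Pr(a,e)$. □

In particular, all distant variables may be given uniform tables, which removes the arcs into them. Their actual tables need not be elicited to obtain the stated accuracy.

The same argument applies to the two values $x=0$ and $x=1$ of a single parameter. The ratio of the corresponding values of $\Pr(e)$ is $(s-1)/s$, which gives the following form of the suggestion in [20].

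**Corollary 4.2** *For any given parameter of a variable in $S$, the vertical asymptote satisfies*
$$\mathbb E\ln\Big(1+\frac1{2s(s-1)}\Big)\le2\Lambda .$$

With high probability, the asymptote therefore lies at a distance of order at least $\Lambda^{-1/2}$ from the interval $[0,1]$. The evidence need not be likely for this to hold.

**Example 4.3** In Example 3.5, let $d=60$, so that $\Lambda<0.0012$. If $s\in[-2,3]$, then the logarithm in Corollary 4.2 is at least $\ln(13/12)>0.08$. This happens with probability at most $0.03$, although the expected probability of the profile is only $2^{-20}$. □

### 4.2 BOUNDING ALL SENSITIVITY FUNCTIONS AT ONCE

The number of parameters at distance $d$ can grow much faster than $\kappa^{-d}$, so a union bound over the parameters is of no use. Theorem 3.4 nonetheless controls them jointly.

**Corollary 4.4** *Summing over all parameters $x$ of the variables in $S$, with asymptotes $s_x$ and sensitivity functions $f_x$ for an output $\Pr(a\mid e)$, we have*
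$$\mathbb E\sum_x\Big(\frac{x_0(1-x_0)}{x_0-s_x}\Big)^2\le2\Lambda,\qquad \mathbb E\sum_x\Big(\frac{x_0(1-x_0)\,f_x'(x_0)}{p_0}\Big)^2\le4\Lambda^* .$$
*Moreover, let $0<\varepsilon<\frac15$ and $0<\zeta\le\frac12$, and put $K=(1+\varepsilon)/(1-\varepsilon)$. With probability at least $1-2\Lambda^*/(\zeta\varepsilon)^2$, the following hold simultaneously for all parameters of $S$ with $x_0\in[\zeta,1-\zeta]$:*

1. *the function $f_x$ stays within a factor $K$ of $p_0$ on all of $[0,1]$;*
2. *the function $f_x$ has no vertex above $[0,1]$;*
3. *if the most likely value of $A$ is more than $K$ times as probable as any other value, then every deviation of the parameter is admissible.*

**Proof.** Condition on the tables of $S$. Let $\xi$ draw one value independently from each of their rows, and so specify deterministic tables. Then $\langle g\rangle=\Pr(e)$, and $h=g/\langle g\rangle$ is a density with respect to a product distribution.

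Let $x=\theta_B(b\mid\pi)$. Under this density, the probability that the row of $x$ yields $b$ changes from $x_0$ to $x_0(c_3+c_4)/(c_3x_0+c_4)$. The change equals
$$\mu_x=\frac{x_0(1-x_0)\,c_3}{c_3x_0+c_4}=\frac{x_0(1-x_0)}{x_0-s_x}.$$
We now follow the entropic proof of Chang's inequality [12]. Within one row, the sum of the $\mu_x^2$ is at most twice the squared total variation distance between the new and the old distribution of the row's value. By Pinsker's inequality, it is at most their relative entropy. Relative entropy with respect to a product distribution is superadditive, so
$$\sum_x\mu_x^2\le\langle h\ln h\rangle\le2\ln\frac{\|g\|_2}{\|g\|_1}\le2N(g).\tag{7}$$
Theorem 3.4 now gives the first inequality.

Let $\mu_x^a$ be the same quantity for the profile $(a,e)$. Then $\mathbb E\sum_{x,a}(\mu_x^a)^2\le2\Lambda^*$. Logarithmic differentiation of $f_x$ gives
$$\frac{x_0(1-x_0)f_x'(x_0)}{p_0}=\mu_x^a-\sum_{a'}\Pr(a'\mid e)\,\mu_x^{a'} .$$
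The square of this expression is at most $2\sum_{a'}(\mu_x^{a'})^2$, which proves the second inequality.

By Markov's inequality, all $|\mu_x^a|$ are at most $\zeta\varepsilon$ with the stated probability. Setting a parameter to the value $x$ multiplies $\Pr(a,e)$ by
$$1+\frac{x-x_0}{x_0(1-x_0)}\,\mu_x^a .$$
For $x_0\in[\zeta,1-\zeta]$, this factor lies in $[1-\varepsilon,1+\varepsilon]$ for all $x\in[0,1]$. The same then holds for the factor that multiplies $\Pr(e)$. Claims 1 and 3 follow. Both factors are linear, with slopes at most $2\varepsilon$ in absolute value. Hence $|f_x'|\le4\varepsilon/(1-\varepsilon)<1$ on $[0,1]$, which is claim 2. □

By averaging, these results extend to profiles drawn from any distribution that is independent of the tables. Profiles generated by the network itself are an easier case, for which (5) suffices. In a step with constant $m$, Jensen's inequality with weights $\|Tg\|_1/m$, followed by the bounds in (5), gives
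$$\mathbb E\Big[\|Tg\|_1\ln\frac{\|Tg\|_2}{\|Tg\|_1}\Big]\le m\ln\frac{\mathbb E\|Tg\|_2}{m}\le\alpha\,\|g\|_1\ln\frac{\|g\|_2}{\|g\|_1}.$$
We apply this for $j<d$, sum over $e$, and use (7). If the observed tables are positive, the first inequality of Corollary 4.4 thus also holds for $e$ drawn from $\Pr$, with $\alpha^d\,\mathbb E\max_e\sum_o\ln R_o$ in place of $\Lambda$.

## 5 THE LIMITS OF THE BOUND

In the three constructions below, all variables are binary, all tables of non-roots have entries in $\{\frac14,\frac34\}$, and the parameter is the prior probability of a root $B$. We call its asymptote *close* if it lies within $0.6$ of $[0,1]$. This is the case whenever the two values of $B$ give values of $\Pr(e)$ that differ by a factor of at least $\exp(1)$.

### 5.1 THE DISTANCE REQUIRED

**Proposition 5.1** *For $d\ge1$ and $k\ge4^{d+1}$, there is a random network with $k$ observed variables, all at distance $d$ from $B$, in which the asymptote is close with probability at least $\frac3{16}$ for each fixed profile.*

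**Proof.** Attach $k$ chains to $B$, each consisting of $d$ hidden variables followed by an observed one. Each variable copies its parent with probability $\frac34$, and each hidden table in the chains is negated with probability $\frac12$. With $b=2^{-d-1}$, the log-likelihood ratio of a profile is $\ln\frac{1+b}{1-b}$ times a sum of $k$ independent uniform signs. By the Paley–Zygmund inequality, this sum has absolute value at least $\sqrt k/2$ with probability at least $\frac3{16}$. The log-likelihood ratio then has absolute value at least $b\sqrt k\ge1$. □

The logarithmic dependence on $k$ in our results is therefore of the right order.

### 5.2 THE NEED FOR NEUTRAL ARCS

We use the layered majority network of [15, 22]. It has $d$ layers of odd width $w$, followed by one observed variable $o$. Each variable has the entire preceding layer as its parents, or $B$ in the case of the first layer. It equals the majority of its parents with probability $\frac34$.

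**Proposition 5.2** *Let $0<\beta\le1$ and $w\ge8\beta^{-2}\ln(1000d)$. Negate each table in the layers independently with probability $(1-\beta)/2$, so that their mean entries lie within $\beta/4$ of $\frac12$. Then the asymptote for the evidence $o=1$ is close with probability at least $0.9$.*

**Proof.** On average over the tables, the variables of a layer agree with the preceding majority independently, each with probability $\frac12+\frac\beta4$. By Hoeffding's inequality, the majority changes at a given layer with probability at most $\exp(-w\beta^2/8)$. For either value of $B$, the final majority thus differs from $B$ with average probability at most $1/1000$. By Markov's inequality, both error probabilities are at most $1/50$ with probability at least $0.9$. The likelihood ratio of $o=1$ is then at least $0.74/0.26>\exp(1)$. □

If the number of parents is bounded, then a constant fraction of non-neutral tables can be tolerated.

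**Proposition 5.3** *Let every variable have at most $n$ parents, and let $\beta<1/n$. Independently, let each hidden variable receive an arbitrary fixed table with probability at most $\beta$, and otherwise a table as in Section 2 for which all incoming arcs are neutral. There is a $\kappa'<1$, depending only on $\kappa$, $n$ and $\beta$, such that $\mathbb E\,\kappa^{d(S,o)}\le\kappa'^{\,\ell}$ whenever every directed path from $S$ to $o$ has at least $\ell$ interior variables.*

**Proof.** Choose $0<y\le\kappa$ with $n(\beta+y)<1$. There are at most $n^\ell$ possibilities for the last $\ell$ interior variables of a path to $o$. Hence $\mathbb E\,y^{d(S,o)}\le(n(\beta+y))^\ell$. Now apply Jensen's inequality with the exponent $\ln\kappa/\ln y\le1$. □

Applying Theorem 3.4 conditionally on which tables are fixed then gives exponential decay in the ordinary directed distance.

### 5.3 THE NEED FOR A FIXED PROFILE

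**Proposition 5.4** *For every $d\ge2$, there is a random network with $k=O(d\log d)$ observed variables, all at distance at least $d$ from $B$, such that for every draw of the tables some profile makes the asymptote close.*

**Proof.** Take the layered network with the least odd $w\ge8\ln(50d)$, and negate each table in the layers with probability $\frac12$. Give each variable in the layers a further parent: an observed root with uniform prior, whose value 1 negates the table once more. All arcs into the layers are neutral, and $k=dw+1$. Consider the profile that has $o=1$ and sets each new root so as to undo the drawn negation. Under this profile, the layers behave as the original majority network. Both error probabilities are at most $d\exp(-w/8)\le1/50$, and we conclude as in Proposition 5.2. □

Conversely, summing the failure probability in Corollary 4.1 over all profiles shows that a distance $O(k)$ suffices for all of them simultaneously, if the observed tables have entries of at least $\delta$. Up to a logarithmic factor, the distance required for all profiles at once is thus linear in $k$, whereas for each single profile it is logarithmic.

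## 6 CONCLUSIONS

We have shown that, under independent random tables of the kinds considered, the relative effect of distant parameters on the probability of a fixed profile decays exponentially in the number of neutral arcs that separate them from the observations. The rate is the same for all digraphs and all profiles. As a consequence, the asymptotes, sensitivity values, vertices and admissible deviations of all distant parameters can be bounded together, before the hidden tables have been assessed.

The bounds are statements about a prior over tables, and they do not certify an individual network. They also say nothing about a parameter that is near the evidence but far from the output. Our constants are conservative, and the best value of $\kappa$ remains open, even for uniformly random binary tables. The construction in Section 5.3 relies on observed variables that feed directly into the intermediate layers. Whether a logarithmic distance suffices for all profiles simultaneously, in layered networks that are observed only in their last layer, is a natural question for further research.
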